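\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diag}{\operatorname{diag}}

\title[LAN property with many jumps between observations]{LAN property for an ergodic diffusion with many jumps between observations: an entropy threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a high-dimensional ergodic diffusion driven by a Brownian motion and by many independent sources of jumps. The process is observed at high frequency, but the number of jumps between two observations tends to infinity. We prove the local asymptotic normality property and show that the Fisher information is determined by a scalar variational problem. The likelihood recovers the jumps above a critical size and treats the others as additional Brownian noise. For unit Poisson jumps, no information is lost when the entropy of the jump counts is below the Shannon capacity of the Brownian channel. Above it, the drift information falls discontinuously to its Gaussian value, and the rate for the volatility loses the square root of the dimension. We also compute the information inside the critical window.
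\end{abstract}

\maketitle

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be the solution in $\R^d$ of
\begin{equation}\label{model}
X_t=\int_0^tb(\theta,X_s)\,ds+\sigma B_t+\frac1{\sqrt m}\sum_{j=1}^m\ba_jJ^j_t .
\end{equation}
Here $B$ is a $d$-dimensional Brownian motion. The processes $J^1,\dots,J^m$, which we call the sources, are real centered pure jump L\'evy processes with L\'evy measure $\lambda F$. The jump directions $\ba_j$ are known and generic: they are the columns of a $d\times m$ matrix $\A$ with independent standard Gaussian entries. All these objects are independent. The unknown parameter $\vartheta=(\theta,\sigma,\lambda)$ ranges over an open subset of $\R\times(0,\infty)^2$. The choice $b(\theta,x)=-\theta x$, $F=\delta_1$ gives a multidimensional version of the Ornstein-Uhlenbeck (O-U) process with Poisson jumps studied by Tran \cite{T15}.

We observe $\A$ and $X_{t_0},\dots,X_{t_n}$, where $t_k=k\Delta$, and write $\P^\vartheta_n$ for the law of this observation. The step $\Delta$ and the integers $d,m$ depend on $n$. Let $\vartheta_n-\vartheta_0$ depend linearly on a local parameter $z$. The local asymptotic normality (LAN) property with asymptotic Fisher information $\Gamma$ means that for every $z$, under $\P_n^{\vartheta_0}$,
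\begin{equation}\label{LAN}
\log\frac{d\P_n^{\vartheta_n}}{d\P_n^{\vartheta_0}}=z^*\mathcal S_n-\frac12z^*\Gamma z+o_\P(1),\qquad \mathcal S_n\overset{\mathcal L}{\longrightarrow}\mathcal N(0,\Gamma).
\end{equation}
When $\Gamma$ is invertible, the convolution and minimax theorems make $\Gamma^{-1}$ the lower bound for the asymptotic covariance of estimators (see \cite{LY00}).

For ergodic diffusions without jumps, the LAN property is due to Gobet \cite{G02}. Tran \cite{T15} proved it for the three parameters of the scalar O-U process with Poisson jumps. Kohatsu-Higa, Nualart and Tran \cite{KNT15} treated the drift of a nonlinear equation with compound Poisson jumps. Ogihara and Uehara \cite{OU21} treated the drift, diffusion and jump parameters together, under a balance condition between $n$ and $\Delta$. Efficient estimators are constructed in \cite{SY06,M14,GLM18}. In all these results the drift information is that of a continuous observation. The reason is that most sampling intervals contain no visible jump, and the others can be recognized. This mechanism is explicit in \cite{T15}, where the number of jumps is recovered by comparing transition densities conditioned on different jump structures.

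We ask how far this mechanism goes. How many jumps per interval can the likelihood separate from the Brownian motion, and what is the information when it cannot separate them all? Duval and Hoffmann \cite{DH11} studied the passage from few to many jumps per interval for a scalar compound Poisson process without Brownian part. Recent work on high-dimensional L\'evy driven O-U processes, such as \cite{DJ26}, concerns convergence rates of penalized estimators. To our knowledge, no LAN result is available for a diffusion with jumps when every interval contains many jumps that the likelihood can detect.

We show that for \eqref{model} the critical number of jumps per interval is of order $d/\log(1/\Delta)$. At this scale the drift information is that of a diffusion with an effective variance $s_*$. This variance is the sum of $\sigma^2$ and of the variance of the jumps of $X$ with norm below $\sqrt{2s_*\Delta\log(1/\Delta)}$. This description is a fixed point equation which may have several solutions, and the likelihood selects the one that minimizes an explicit function. Hence the information can be discontinuous in the parameter. The optimal rate for $\sigma$ can be $\sqrt{nd}$, $\sqrt{nd/\log(1/\Delta)}$ or $\sqrt n$. These rates arise when all, some or none of the jumps are recovered. The only condition linking $n$ and $\Delta$ is $n\Delta\to\infty$.

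As in \cite{G02,T15}, we use Malliavin calculus to write the score as a conditional expectation. We then reduce the problem to a single increment, which is a sparse linear regression whose unknown vector is the configuration of jumps. Several of our ideas come from the literature on that regression. The comparison of entropy with capacity appears for superposition codes in Joseph and Barron \cite{JB12}. Reeves, Xu and Zadik \cite{RXZ19} proved an all-or-nothing transition for binary vectors at large signal-to-noise ratio. Proposition \ref{entropy} is a very sparse form of the replica formula of \cite{RP19}; for discrete priors see Luneau, Barbier and Macris \cite{LBM20}. Lemma \ref{useless} uses the soft covering argument that goes back to Wyner \cite{W75}. These works concern recovery, detection and mutual information to leading order. The information on $\sigma$ and $\lambda$ lies at the finer scale of the fluctuations of the jump counts, and so does the critical window. The estimates at that scale are the main technical part of this paper.

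Section \ref{s:main} states the results, and Section \ref{s:prelim} collects preliminary facts. The theorems are proved in Section \ref{s:proof}. Section \ref{s:conc} lists what remains open. The estimates at the scale of fluctuations are proved in Section \ref{s:app}.

\section{Main results}\label{s:main}

Fix $\vartheta_0=(\theta_0,\sigma_0,\lambda_0)$ and set
$$L=\log(1/\Delta),\qquad N=m\Delta,\qquad \mu=\lambda_0F .$$
The measure $F$ and all the constants below do not depend on $n$.
\begin{itemize}
\item[(A1)] We have $\Delta\to0$, $n\Delta\to\infty$, $N\to\infty$ and $2NL/d\to\kappa\in(0,\infty)$. For some $\alpha\in(1,2)$, we have $d\Delta^{2/\alpha-1}\to0$ and $\int|x|^pF(dx)<\infty$ for all $p\ge\alpha$.
\item[(A2)] The drift is of class $C^2$. For $\theta$ near $\theta_0$, the operator norms of $\nabla_xb$, $\nabla_x^2b$ and $\nabla_x\partial_\theta b$ are bounded by a constant $C$, and $|b|+|\partial_\theta b|+|\partial_\theta^2b|\le C(\sqrt d+|x|)$.
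\item[(A3)] Under $\vartheta_0$, we have $\sup_t\E|X_t|^p\le C_pd^{p/2}$ for all $p$. For a constant $\cI>0$,
$$\frac1{nd}\sum_{k=0}^{n-1}|\partial_\theta b(\theta_0,X_{t_k})|^2\overset{\P}{\longrightarrow}\cI .$$
\end{itemize}
Ergodicity is used only through (A3). Define
\begin{equation}\label{Psi}
\Psi_\kappa(s)=\log s+\frac{\sigma_0^2}{s}+\int\Big(\frac{x^2}{s}\wedge\kappa\Big)\mu(dx),\qquad s>0 .
\end{equation}
By Lemma \ref{psi}, this function has a unique minimizer $s_*$ for all but countably many $\sigma_0$, and
\begin{equation}\label{fixed}
s_*=\sigma_0^2+\int_{x^2\le\kappa s_*}x^2\mu(dx).
\end{equation}
The first theorem allows jumps of infinite activity and infinite variation.

\begin{theorem}\label{th1}
Assume \textnormal{(A1)-(A3)} and that $\Psi_\kappa$ has a unique minimizer $s_*$. With $(\sigma_0,\lambda_0)$ fixed, the LAN property holds for $\theta_n=\theta_0+u/\sqrt{n\Delta d}$, with asymptotic Fisher information
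$$\Gamma=\cI/s_* .$$
\end{theorem}

For the joint results we take $z=(u,v,w)$, keep the same $\theta_n$, and add one condition.
\begin{itemize}
\item[(A4)] $F$ is a probability measure on $\R\setminus\{0\}$, $d\ge L^5$ and $\log d=o(L)$.
\end{itemize}
The number $K$ of jumps in one interval is then a Poisson variable with mean $\nu=\lambda_0N$.

\begin{theorem}\label{th2}
Assume \textnormal{(A1)-(A4)} and that $\Psi_\kappa$ has a unique minimizer $s_*$. Set $\overline F=F(x^2>\kappa s_*)$ and $F_k=\int_{x^2\le\kappa s_*}x^kF(dx)$, and assume $0<\overline F<1$. The LAN property holds for $\sigma_n=\sigma_0+v/\sqrt{nN}$, $\lambda_n=\lambda_0+w/\sqrt{nN}$, with
$$z^*\Gamma z=\frac{\cI}{s_*}u^2+\frac{(2\sigma_0v+F_2w)^2}{\lambda_0F_4}+\frac{\overline F}{\lambda_0}w^2 .$$
\end{theorem}

The condition $0<\overline F<1$ always holds for Gaussian or exponential jump sizes. It never holds for unit jumps, which we now treat for all values of the parameter. Let
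\begin{equation}\label{h}
h(k)=\frac d2\log\Big(1+\frac{k}{N\sigma_0^2}\Big)-\log\binom mk .
\end{equation}
This is the capacity of the Gaussian channel that carries $k$ jumps, minus the entropy of their sources.

\begin{theorem}\label{th3}
Assume \textnormal{(A1)-(A4)} and $F=\delta_1$. Set $\kappa_c=\lambda_0^{-1}\log(1+\lambda_0/\sigma_0^2)$.

\textnormal{(a)} Assume that $\P(h(K)>0)\to p$. This holds with $p=1$ if $\kappa<\kappa_c$, and with $p=0$ if $\kappa>\kappa_c$. Then \eqref{LAN} holds for $\sigma_n=\sigma_0+v/\sqrt{nd}$, $\lambda_n=\lambda_0+w/\sqrt{nN}$, with
$$\Gamma=\diag\Big(\frac{p\,\cI}{\sigma_0^2}+\frac{(1-p)\,\cI}{\sigma_0^2+\lambda_0},\ \frac{2p}{\sigma_0^2},\ \frac1{\lambda_0}\Big).$$

\textnormal{(b)} If $\kappa>\kappa_c$, the LAN property holds for $\sigma_n=\sigma_0+v/\sqrt n$, $\lambda_n=\lambda_0-2\sigma_0v/\sqrt n+w/\sqrt{nN}$, with
$$\Gamma=\diag\Big(\frac{\cI}{\sigma_0^2+\lambda_0},\ \frac{2\sigma_0^2}{\lambda_0^2},\ \frac1{\lambda_0}\Big).$$
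\end{theorem}

\begin{remark}
The O-U drift with $\theta_0>0$ satisfies \textnormal{(A2)} and \textnormal{(A3)}. Indeed, given the sources, $X_t$ has independent centered Gaussian coordinates with variance
$$\sigma_0^2\frac{1-e^{-2\theta_0t}}{2\theta_0}+\frac1m\sum_{j=1}^m\Big(\int_0^te^{-\theta_0(t-s)}dJ^j_s\Big)^2 .$$
The law of large numbers, which is uniform in $t$, gives $\cI=(\sigma_0^2+\int x^2d\mu)/(2\theta_0)$. For unit jumps the drift information is therefore $(\sigma_0^2+\lambda_0)/(2\theta_0\sigma_0^2)$ when $\kappa<\kappa_c$. This is the value for the scalar model of \cite{T15}. (The numerator is printed there as $\sigma_0^2+1$; compare \cite[Example 2.7]{KNT15}.) When $\kappa>\kappa_c$ the information is $1/(2\theta_0)$, the value for a Gaussian O-U process.
\end{remark}

\begin{remark}
A jump of size $x$ of a source moves $X$ by about $|x|\sqrt{d/m}$. The cutoff $x^2=\kappa s_*$ thus corresponds to the norm $\sqrt{2s_*\Delta L}$. For unit jumps, both $\sigma_0^2$ and $\sigma_0^2+\lambda_0$ solve \eqref{fixed} when $(\sigma_0^2+\lambda_0)^{-1}\le\kappa<\sigma_0^{-2}$, and $\kappa_c$ lies strictly inside this interval. Comparing single jumps with a threshold is therefore not enough to locate the transition.
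\end{remark}

\section{Preliminaries}\label{s:prelim}

The positive constants $C,c$ may change from line to line, and estimates are meant for $n$ large. We write $\phi_s$ for the density of $\mathcal N(0,sI_d)$ and $\|\cdot\|_p$ for the $L^p$ norm. Note that (A1) gives $d\Delta\to0$ and $N\asymp d/L$. Under (A4), every power of $d$ is $\Delta^{-o(1)}$.

\begin{lemma}\label{psi}
Every minimizer $s$ of $\Psi_\kappa$ satisfies \eqref{fixed} and $\mu(x^2=\kappa s)=0$. The map $\sigma_0^2\mapsto\min\Psi_\kappa$ is concave. It is differentiable exactly where the minimizer is unique, and its derivative there is $1/s_*$.
\end{lemma}

\begin{proof}
The function $\Psi_\kappa$ is continuous and tends to infinity at $0$ and at $\infty$. At a minimizer its right derivative is nonnegative and its left derivative is nonpositive. This means that
$$\int_{x^2\le\kappa s}x^2d\mu\le s-\sigma_0^2\le\int_{x^2<\kappa s}x^2d\mu ,$$
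which proves the first claim. In particular, $s$ can be restricted locally to a compact set. Now $\min\Psi_\kappa$ is a minimum of affine functions of $\sigma_0^2$ with slopes $1/s$. It is concave, and its one-sided derivatives are the extreme values of $1/s$ over the minimizers.
\end{proof}

We next introduce the \emph{one-step model}
\begin{equation}\label{static}
Y=\sigma_0G+\A\xi,\qquad G=\Delta^{-1/2}B_\Delta,\qquad \xi=N^{-1/2}(J^1_\Delta,\dots,J^m_\Delta).
\end{equation}
Let $q$ be the density of $Y$ given $\A$, and let $\bar q=\E q$ be the density of $Y$. For a random variable $\omega$ we write $\widehat\omega=\E[\omega|\A,Y]$. A sequence of random variables is called \emph{observable} if it is within $o(1)$ in $L^2$ of a function of $(\A,Y)$. For a sequence bounded in $L^4$, an error $o_\P(1)$ is enough.

When $\mu$ is finite, removing the compensators of the sources translates $Y$ by a function of $\A$. This changes neither $\widehat\omega$ nor the entropy of $q$. \emph{Outside Subsection \ref{ss:expand}, we remove them whenever $\mu$ is finite.} Let then $S$ be the set of sources that jump, and let $\cH$ be the $\sigma$-field generated by the jumps, $G$ and $(\ba_j)_{j\in S}$. For a set $I$ of sources, $\xi_I$ is the restriction of $\xi$ to $I$, and $P_I$ is the projection onto the orthogonal complement of $(\ba_j)_{j\in I}$. Set
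$$\varrho(y)=\sup_{s>0}\phi_s(y)=(2\pi e|y|^2/d)^{-d/2}.$$

\begin{lemma}\label{basic}
Let $\mu$ be finite and $\kappa',\eps>0$. With probability at least $1-e^{-cN}$, we have $|S|\le CN$,
\begin{gather}
\Big|\min_{I\subset S}\Big\{1+\log(\sigma_0^2+|\xi_{S\setminus I}|^2)+\frac{\kappa'|I|}N\Big\}-\min\Psi_{\kappa'}\Big|\le\eps,\label{lln}\\
|P_IY|^2\ge e^{-\eps}d\,(\sigma_0^2+|\xi_{S\setminus I}|^2)\quad\text{for all }I\subset S.\label{proj}
\end{gather}
Moreover, we always have
\begin{equation}\label{first}
\E[q(Y)|\cH]\le\bar q(Y)+\sum_{\emptyset\ne I\subset S}(C\Delta)^{|I|}\varrho(P_IY),\qquad \bar q\le\varrho .
\end{equation}
\end{lemma}

\begin{proof}
Since $1+\log y=\min_s(\log s+y/s)$, the minimum over $I$ in \eqref{lln} equals
$$\min_{s\ge\sigma_0^2}\Big\{\log s+\frac{\sigma_0^2}s+\frac1N\sum_{j=1}^m\Big(\frac{N\xi_j^2}s\wedge\kappa'\Big)\Big\}.$$
By Bernstein's inequality, for each $s$ the last term converges to the integral in $\Psi_{\kappa'}(s)$, with deviation probabilities $e^{-cN}$. By monotonicity the convergence is uniform in $s$. The bound on $|S|$ is obtained in the same way. Given the jumps, $|P_IY|^2/(\sigma_0^2+|\xi_{S\setminus I}|^2)$ has the law $\chi^2_{d-|I|}$. There are $2^{|S|}=e^{o(d)}$ sets $I$, so a union bound gives \eqref{proj}.

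Let $(\xi',S')$ be an independent copy of $(\xi,S)$, with expectation $\E'$. Then $q(Y)=\E'\phi_{\sigma_0^2}(Y-\A\xi')$. Integrating the columns outside $S$ gives
$$\E[q(Y)|\cH]=\E'\phi_{\sigma_0^2+|\xi'_{S^c}|^2}(Y-\A\xi'_S).$$
The event $S'\cap S=\emptyset$ contributes at most $\bar q(Y)$. The event $S'\cap S=I$ has probability at most $(C\Delta)^{|I|}$, and on it $|Y-\A\xi'_S|\ge|P_IY|$. Finally, $\bar q$ is a mixture of the $\phi_s$.
\end{proof}

We turn to the true transition density. Fix $\A$ and a starting point $x$. Let $\vartheta_t=\vartheta_0+t(\dot\theta,\dot\sigma,\dot\lambda)$, $t\in[0,1]$, be a short segment, with $\dot\lambda=0$ unless (A4) holds. Let $p_t$ be the density of $(X_\Delta-x)/\sqrt\Delta$ under $\vartheta_t$. It exists and is positive by Girsanov's theorem. Set $\bar a=m^{-1/2}\sum_j\ba_j\int xF(dx)$ under (A4), and $\bar a=0$ otherwise.

\begin{proposition}\label{score}
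We have $\sqrt{p_1}-\sqrt{p_0}=\frac12\int_0^1\varsigma_t\sqrt{p_t}\,dt$. Here $\varsigma_t$ is the conditional expectation under $\vartheta_t$, given $(X_\Delta-x)/\sqrt\Delta$, of
$$W_t=\frac{\dot\theta}{\sigma_t}\int_0^\Delta\langle\partial_\theta b(\theta_t,X_s),dB_s\rangle+\dot\sigma\Big(\frac{|G|^2-d}{\sigma_t}+R_t\Big)+\dot\lambda\Big(\frac{K-\lambda_tN}{\lambda_t}-\frac{\langle\bar a,B_\Delta\rangle}{\sigma_t}\Big),$$
where $\E R_t=0$ and $\E R_t^2\le Cd\Delta^2$.
\end{proposition}

\begin{proof}
Let $D$ and $\delta$ be the Malliavin derivative and the Skorohod integral with respect to $B$, the sources being fixed. The derivative of $X$ in a direction $(\gamma_s)_{s\le\Delta}$ solves $\zeta'=\nabla_xb(X)\zeta+\sigma\gamma$, $\zeta_0=0$. For $\gamma=\partial_\theta b/\sigma$ we get $\zeta=\partial_\theta X$. Integration by parts then gives $\partial_\theta\E f(X_\Delta)=\E[f(X_\Delta)\delta(\gamma)]$ for smooth $f$ with compact support. The compensator is a drift $-\lambda\bar a$ and is treated in the same way. Differentiating the law of the jumps gives $(K-\lambda N)/\lambda$.

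The process $\dot X=\partial_\sigma X$ solves $\dot X_s=B_s+\int_0^s\nabla_xb(X_r)\dot X_r\,dr$. Take
$$\gamma_s=\frac1{\sigma\Delta}\big(I_d-s\nabla_xb(X_s)\big)\dot X_\Delta=\frac{B_\Delta}{\sigma\Delta}+\widetilde\gamma_s .$$
Then $\zeta_s=s\dot X_\Delta/\Delta$, so the weight for $\sigma$ is $\delta(\gamma)=(|G|^2-d)/\sigma+\delta(\widetilde\gamma)$. Let $B^*=\sup_{s\le\Delta}|B_s|$. Gronwall's lemma and (A2) give $|\widetilde\gamma_s|\le CB^*$ and $\|D_r\widetilde\gamma_s\|_{\rm op}\le C(1+B^*)$. The bound $\E\delta(\widetilde\gamma)^2\le\E\|\widetilde\gamma\|^2+\E\|D\widetilde\gamma\|_{\rm HS}^2$ of \cite[Proposition 1.3.1]{N06} yields $\E\delta(\widetilde\gamma)^2\le Cd\Delta^2$.

Hence $p_t=p_0+\int_0^t\varsigma_rp_r\,dr$. We conclude by applying the chain rule to $\sqrt{p_t+\eps}$ and letting $\eps\to0$.
\end{proof}

\begin{lemma}\label{compare}
Let $p,q$ be probability densities on a measure space. Let $f,g$ satisfy $\int f^4p\le M^4$ and $\int g^4q\le M^4$. If $\|p-q\|_1\le\eps$ and $\|fp-gq\|_1\le M\eps$, then
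$$\|f\sqrt p-g\sqrt q\|_2\le CM\eps^{1/6}.$$
In particular, consider two laws of a pair $(\omega,Y)$ within $\eps$ in total variation, under which $\|\omega\|_4\le M$. If $p,q$ are the densities of $Y$ and $f,g$ the conditional expectations of $\omega$ given $Y$, then $\|f\sqrt p-g\sqrt q\|_2\le CM\eps^{1/12}$.
\end{lemma}

\begin{proof}
We may take $M=1$ and $\eps\le1$. The complement of $E=\{q/2\le p\le2q\}$ has mass at most $2\eps$ under both densities. It therefore contributes at most $C\sqrt\eps$ to the squared norm. The function $r=(f-g\sqrt{q/p})\one_E$ is bounded in $L^4(p)$, and
$$\int|r|p\le\eps+\int|g|\sqrt q\,|\sqrt q-\sqrt p|\le2\sqrt\eps .$$
Interpolation between $L^1$ and $L^4$ proves the first claim. For the second, the Cauchy-Schwarz inequality gives $\|fp-gq\|_1\le C\sqrt\eps$.
\end{proof}

Finally, we recall Jeganathan's criterion \cite{J82} for triangular arrays (see \cite[Theorem 2.1]{OU21}), combined with the martingale central limit theorem. Let $\mathcal F_k=\sigma(\A,X_{t_0},\dots,X_{t_k})$.

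\begin{lemma}\label{criterion}
Let $p_{0,k}$ and $p_{1,k}$ be the densities of $X_{t_{k+1}}$ given $\mathcal F_k$ under $\vartheta_0$ and $\vartheta_n$. Under $\vartheta_0$, let $\eta_k$ be square integrable and $\mathcal F_{k+1}$-measurable, with $\E[\eta_k|\mathcal F_k]=0$. Assume that
\begin{itemize}
\item[(i)] $\sum_k\E\|\sqrt{p_{1,k}}-\sqrt{p_{0,k}}-\frac12\eta_k\sqrt{p_{0,k}}\|_2^2\to0$;
\item[(ii)] $\sum_k\E[\eta_k^2|\mathcal F_k]$ converges in probability to a constant $\gamma$;
\item[(iii)] $\sum_k\E[\eta_k^2\one_{\{|\eta_k|>\eps\}}]\to0$ for all $\eps>0$.
\end{itemize}
Then the log-likelihood ratio equals $\sum_k\eta_k-\gamma/2+o_\P(1)$, and $\sum_k\eta_k$ converges in law to $\mathcal N(0,\gamma)$.
\end{lemma}

\section{Proofs of Theorems \ref{th1}, \ref{th2} and \ref{th3}}\label{s:proof}

We first reduce the LAN property to the computation of two second moments in the one-step model. We then compute them in each case.

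\subsection{Expansion of the log-likelihood ratio}\label{ss:expand}

In the three theorems we have $\sigma_n=\sigma_0+\beta_1/\sqrt n$ and $\lambda_n=\lambda_0+\beta_2/\sqrt n$. The sequences $\beta_1,\beta_2$ are bounded, linear in $(v,w)$, and zero unless (A4) holds. Set
\begin{equation}\label{omega}
\omega=\beta_1\frac{|G|^2-d}{\sigma_0}+\beta_2\frac{K-\nu}{\lambda_0},\qquad M=1+|\beta_1|\sqrt d+|\beta_2|\sqrt N .
\end{equation}
Then $\|\omega\|_p\le C_pM$ for all $p$. Either $M=1$, or both $M$ and $d$ are $\Delta^{-o(1)}$.

The direction $\partial_\theta b(\theta_0,X_{t_k})$ depends on $\A$. We therefore need the one-step information uniformly over all directions. For $(e,r)\in\R^d\times\R$, define the quadratic form
$$Q_\A(e,r)=\E\big[(\langle e,\widehat G\rangle/\sigma_0+r\widehat\omega)^2\,\big|\,\A\big].$$

\begin{lemma}\label{conc}
We have $\E\|Q_\A-\E Q_\A\|_{\rm op}\to0$, and
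$$\E Q_\A(e,r)=|e|^2\frac{\E|\widehat G|^2}{d\sigma_0^2}+r^2\E\widehat\omega^2 .$$
\end{lemma}

\begin{proof}
Rotating $\A$ and $G$ together preserves their law, rotates $\widehat G$ and fixes $\widehat\omega$. This gives the formula for the mean.

Fix a unit vector $(e,r)$ and let $g=\langle e,G\rangle/\sigma_0+r\omega$. Then $Q_\A(e,r)=\int(\widehat gq)^2/q$. The functions $q(y)$ and $\widehat gq(y)$ are the averages over the jumps of $\phi_{\sigma_0^2}(y-\A\xi)$ and $g\,\phi_{\sigma_0^2}(y-\A\xi)$, with $G=(y-\A\xi)/\sigma_0$. The derivative of $Q_\A(e,r)$ in the direction of a matrix with columns $H_j$ is therefore
$$\frac1{\sigma_0}\sum_{j=1}^m\E\Big[\xi_j\big\langle H_j,\,2\widehat g(gG-\nabla_Gg)-\widehat g^{\,2}G\big\rangle\,\Big|\,\A\Big].$$
Given $\A$, the scalar product has $L^p$ norm at most $C_pM^2|H_j|$ for every $p$. The Burkholder-Davis-Gundy inequality gives $\|\xi_j\|_\alpha\le C\Delta^{1/\alpha}N^{-1/2}$. By H\"older's inequality, $Q_\A(e,r)$ is Lipschitz in $\A$ for the Hilbert-Schmidt norm, with constant $CM^2\Delta^{1/\alpha-1/2}$. Now apply Gaussian concentration on a $\frac14$-net of the sphere with at most $9^{d+1}$ points. This gives
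$$\E\|Q_\A-\E Q_\A\|_{\rm op}\le CM^2(d\Delta^{2/\alpha-1})^{1/2}\to0. \qedhere$$
\end{proof}

\begin{proposition}\label{reduce}
Assume \textnormal{(A1)-(A3)}. If $\E|\widehat G|^2/(d\sigma_0^2)\to\gamma_1$, and $\E\widehat\omega^2\to\gamma_2(v,w)$ for all $(v,w)$, then \eqref{LAN} holds with $z^*\Gamma z=\cI\gamma_1u^2+\gamma_2(v,w)$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{score} to the segment from $\vartheta_0$ to $\vartheta_n$. Fix $\A$ and $x$, and set
$$e=\frac{u\,\partial_\theta b(\theta_0,x)}{\sqrt d},\qquad \Lambda=1+\frac1{\sqrt d}\Big(|x|+|\bar a|+\Big(\frac1m\sum_j|\ba_j|^8\Big)^{1/8}\Big).$$
Under $\vartheta_t$, the usual moment estimates give $\|X_s\|_8\le C\Lambda\sqrt d$ and $\|X_s-x\|_2\le C\Lambda\sqrt{d\Delta}$ for $s\le\Delta$. Define $\xi$ with the compensator of $\lambda_0$. Then $(X_\Delta-x)/\sqrt\Delta=\sigma_0G'+\A\xi$, where
$$G'=\frac1{\sigma_0\sqrt\Delta}\Big(\sigma_tB_\Delta+\int_0^\Delta\big(b(\theta_t,X_s)-(\lambda_t-\lambda_0)\bar a\big)ds\Big).$$
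Since $|\sigma_t-\sigma_0|+|\lambda_t-\lambda_0|\le Cn^{-1/2}\le C\sqrt\Delta$, we have $\|G'-G\|_8\le C\Lambda\sqrt{d\Delta}$.

We compare the joint law of $G'$ and the jumps under $\vartheta_t$ with that of $G$ and the jumps under $\vartheta_0$. Removing the drift from $G'$ costs at most $C\Lambda\sqrt{d\Delta}$ in total variation, by Girsanov's theorem and Pinsker's inequality. Changing the variance and the intensity costs at most $C\sqrt d\,|\sigma_t-\sigma_0|+C\sqrt N|\lambda_t-\lambda_0|$. The two laws are therefore within $C\Lambda\sqrt{d\Delta}$.

Let $g(G,K)=\langle e,G\rangle/\sigma_0+\omega$. The estimates above, (A2) and It\^o's isometry give, under $\vartheta_t$,
\begin{equation}\label{rem}
\begin{gathered}
\|g(G',K)\|_4\le CM\Lambda^2,\\
\|\sqrt n\,W_t-g(G',K)\|_2\le C\Lambda^2\big(M\sqrt{d\Delta}+(n\Delta d)^{-1/2}\big).
\end{gathered}
\end{equation}
Lemma \ref{compare} now yields, uniformly in $t$,
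\begin{equation}\label{dqm}
\|\sqrt n\,\varsigma_t\sqrt{p_t}-\widehat g\sqrt q\|_2\le C\Lambda^3\big(M(d\Delta)^{1/24}+(n\Delta d)^{-1/2}\big)=\Lambda^3o(1).
\end{equation}

Take $x=X_{t_k}$, and write $e_k$ for $e$. Let $\eta_k$ be $\varsigma_0$ evaluated at the normalized increment. It is centered given $\mathcal F_k$ and linear in $z$. By (A3), all moments of $\Lambda$ are bounded uniformly in $k$ and $n$. The function $\widehat g\sqrt q$ does not depend on $t$, so \eqref{dqm} and Proposition \ref{score} give condition (i) of Lemma \ref{criterion}. By \eqref{dqm}, Lemma \ref{conc} and (A3),
$$\sum_k\E[\eta_k^2|\mathcal F_k]=\frac1n\sum_kQ_\A(e_k,1)+o_\P(1)\overset{\P}{\longrightarrow}\cI\gamma_1u^2+\gamma_2(v,w).$$
By \eqref{rem}, $\sqrt n\,\eta_k$ is the sum of a term that is $O(M)$ in $L^4$ and a term that is $o(1)$ in $L^2$. Since $M^4/n\to0$, condition (iii) follows. The Cram\'er-Wold device completes the proof.
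\end{proof}

\subsection{Main contribution for the drift}

Let $\mathsf H=-\E\log q(Y)$ be the entropy of $Y$ given $\A$.

\begin{proposition}\label{entropy}
For every $\sigma_0>0$, we have $2\mathsf H/d\to\log2\pi+\min\Psi_\kappa$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Fix $s,\eps>0$. Choose a function $f$ that takes finitely many values, vanishes on $\{x^2\le\kappa s\}$, and satisfies $\int_{x^2>\kappa s}(x-f)^2d\mu\le\eps$. Define $\xi'$ like $\xi$, with compensation, after replacing each jump $x$ by $f(x)$. A Poisson variable with mean $a\Delta$ has entropy $a\Delta L+O(\Delta)$. Hence the Shannon entropy of $\xi'$ is at most $NL(\mu(x^2>\kappa s)+o(1))$. The entropy $\mathsf H$ is at most this quantity plus the entropy of $Y-\A\xi'$ given $\A$. We bound the latter by the Gaussian entropy, and obtain
$$\limsup\frac{2\mathsf H}d\le\kappa\mu(x^2>\kappa s)+\log2\pi+1+\log\Big(\sigma_0^2+\int_{x^2\le\kappa s}x^2d\mu+\eps\Big).$$
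Since $1+\log y\le\log s+y/s$, this is at most $\log2\pi+\Psi_\kappa(s)+\eps/s$.

\emph{Lower bound.} Conditioning on the jumps smaller than $\eps$ decreases $\mathsf H$. Removing them from $\mu$ changes $\min\Psi_\kappa$ by at most $\sigma_0^{-2}\int_{|x|\le\eps}x^2d\mu$. We may thus assume that $\mu$ is finite. By Jensen's inequality, $\mathsf H\ge-\E\log\E[q(Y)|\cH]$. On the event of Lemma \ref{basic} with $\kappa'=\kappa$, the sum in \eqref{first} has $e^{o(d)}$ terms, and $(C\Delta)^{|I|}=\exp\{-d\kappa|I|/(2N)+o(d)\}$. There, \eqref{proj} and \eqref{lln} give
$$-\frac2d\log\E[q(Y)|\cH]\ge\log2\pi+\min\Psi_\kappa-2\eps-o(1).$$
Outside this event the left side is at least $\log(2\pi\sigma_0^2)$. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We have $\widehat G/\sigma_0=-\nabla\log q(Y)$. De Bruijn's identity therefore reads $\partial\mathsf H/\partial\sigma_0^2=\E|\widehat G|^2/(2\sigma_0^2)$. Convolution decreases Fisher information, so $\mathsf H$ is concave in $\sigma_0^2$. When concave functions converge, their derivatives converge wherever the limit is differentiable. Proposition \ref{entropy} and Lemma \ref{psi} thus give
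\begin{equation}\label{gamma1}
\frac{\E|\widehat G|^2}{d\sigma_0^2}\to\frac1{s_*}.
\end{equation}
It remains to apply Proposition \ref{reduce} with $\beta_1=\beta_2=0$.
\end{proof}

\subsection{Main contributions for the volatility and the intensity}

From now on (A4) holds, and an error $o(1)$ in a relation between random variables is meant in $L^2$. If $x_1,\dots,x_K$ are the sizes of the jumps, let
$$U(f)=N^{-1/2}\Big(\sum_{i=1}^Kf(x_i)-N\int f\,d\mu\Big),\qquad\text{so that}\quad \E U(f)^2=\int f^2d\mu .$$

\begin{proof}[Proof of Theorem \ref{th2}]
Here $\omega=v(|G|^2-d)/(\sigma_0\sqrt N)+wU(1)/\lambda_0$. For $r$ near $r_*=\kappa s_*$, set $F_k(r)=\int_{x^2\le r}x^kdF$ and
$$f_r(x)=\frac{2\sigma_0v+F_2(r)w}{\lambda_0F_4(r)}\,x^2\one_{\{x^2\le r\}}+\frac w{\lambda_0}\one_{\{x^2>r\}} .$$
By Lemma \ref{psi}, $f_r\to f_{r_*}$ in $L^2(\mu)$ as $r\to r_*$. For each $\kappa'$ choose a minimizer $s'$ of $\Psi_{\kappa'}$, and put $r'=\kappa's'$. Since $s_*$ is unique, $r'\to r_*$ as $\kappa'\to\kappa$. By \eqref{fixed}, $r'$ determines $s'$, so different values of $\kappa'$ give different values of $r'$.

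First take $\kappa'<\kappa$, and condition also on the jumps with $x^2>r'$. Subtracting them from $Y$ leaves a one-step model, independent of these jumps, whose L\'evy measure $\mu'$ is the restriction of $\mu$ to $\{x^2\le r'\}$. Passing from $\mu$ to $\mu'$ lowers $\Psi_{\kappa'}$ by at most $\kappa'\mu(x^2>r')$, with equality at $s'$. Hence $s'=\sigma_0^2+\int x^2d\mu'$ is still a minimizer. Lemmas \ref{cover} and \ref{annealed}(i) apply to this model. They show that the conditional expectation of $\omega$ is $U(f_{r'})+o(1)$. Projecting onto $(\A,Y)$ and letting $\kappa'\uparrow\kappa$, we get
$$\widehat\omega=\E[U(f_{r_*})|\A,Y]+o(1).$$

Now take $\kappa'>\kappa$. By Lemma \ref{penal}, $U(x^2\wedge r')$ is observable. The functions $f$ for which $U(f)$ is observable form a closed subspace of $L^2(\mu)$. This subspace contains $x^2\wedge r_*$. It also contains $\one_{\{x^2>r_*\}}$, which is the limit of $(x^2\wedge r'-x^2\wedge r'')/(r'-r'')$ as distinct $r',r''$ tend to $r_*$. It therefore contains $f_{r_*}$. We conclude that
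$$\E\widehat\omega^2\to\int f_{r_*}^2d\mu=\frac{(2\sigma_0v+F_2w)^2}{\lambda_0F_4}+\frac{\overline Fw^2}{\lambda_0}.$$
The theorem follows from \eqref{gamma1} and Proposition \ref{reduce}.
\end{proof}

\subsection{Unit Poisson jumps}\label{ss:poisson}

Let $F=\delta_1$. We use the notation
\begin{gather*}
V_k=\sigma_0^2+k/N,\qquad Z=(K-\nu)/\sqrt\nu,\qquad \tau=\sqrt d\,L^{1/4},\\
\cR=\{k:|k-\nu|\le\nu^{2/3}\},\qquad \cR_\pm=\{k\in\cR:\pm h(k)\ge\tau\}.
\end{gather*}
The event $\mathcal E$ that no source jumps twice has probability $1-O(N\Delta)$. On it, $Y$ has the law $\mathcal N(0,V_KI_d)$ given the jumps. Therefore
\begin{equation}\label{Ktilde}
\widetilde K:=N(|Y|^2/d-\sigma_0^2)=K+O_\P(\sqrt d/L)=K+o_\P(\sqrt\nu).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th3}]
(a) Uniformly on $\cR$, we have $2h(k)/d\to\lambda_0(\kappa_c-\kappa)$. If $\kappa\ne\kappa_c$, one of the sets $\cR_\pm$ is thus equal to $\cR$, which gives the stated values of $p$. If $\kappa=\kappa_c$, then on $\cR$
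$$\frac{h(k+1)-h(k)}L\to\frac1{\kappa_c(\sigma_0^2+\lambda_0)}-1<0 .$$
In that case $|h(k)|<\tau$ for only $O(\tau/L)=o(\sqrt\nu)$ values of $k\in\cR$. In all cases the sets $\cR_\pm$ are intervals, and the indicators $\one_\pm=\one_{\mathcal E\cap\{K\in\cR_\pm\}}$ satisfy $\E\one_+\to p$ and $\E\one_-\to1-p$. By \eqref{Ktilde}, the variables $\one_\pm$ and $Z$ are observable.

Let $T=(|G|^2-d)/\sqrt d$, and let $G_1,Y_1$ be the first coordinates of $G,Y$. By Lemma \ref{sharp}(i), $\one_+G_1$ and $\one_+T$ are observable. When $\one_-=1$, we condition on $K$ and $\mathcal E$. By Lemma \ref{sharp}(ii), Lemma \ref{useless} then applies with $M=C$, both to translations of $Y_1$ and to the family $\sigma_0+t/\sqrt d$. Together with Gaussian conditioning, this gives
\begin{align*}
\E[\one_-G_1|\A,Y,K,\one_{\mathcal E}]&=\one_-\frac{\sigma_0Y_1}{V_K}+o(1),\\
\E[\one_-T|\A,Y,K,\one_{\mathcal E}]&=\one_-\frac{2\sigma_0^2}{\sqrt d}\frac{\phi'_{V_K}}{\phi_{V_K}}(Y)+o(1),
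\end{align*}
where $\phi'_s=\partial_s\phi_s$. The first right side is observable, because $V_K\to\sigma_0^2+\lambda_0$.

We claim that the conditional expectation of the second right side given $(\A,Y)$ tends to zero. By \eqref{tv}, its $L^1$ norm is at most
$$Cd^{-1/2}\Big\|\sum_{k\in\cR_-}\pi_k\phi'_{V_k}\Big\|_1+o(1),\qquad \pi_k=\P(K=k).$$
Taylor's formula gives $\|\phi'_{V_k}-N(\phi_{V_{k+1}}-\phi_{V_k})\|_1\le Cd/N$. The sequence $\pi_k$ is unimodal and $\cR_-$ is an interval. Summation by parts then bounds the norm of the sum by $CN\max_k\pi_k+Cd/N=o(\sqrt d)$. The claim follows in $L^1$, and hence in $L^2$ by boundedness in $L^4$.

We have shown that
$$\widehat G_1=\one_+G_1+\one_-\frac{\sigma_0Y_1}{\sigma_0^2+\lambda_0}+o(1),\qquad \widehat\omega=\frac v{\sigma_0}\one_+T+\frac w{\sqrt{\lambda_0}}Z+o(1).$$
Since $G$ is independent of the jumps and the coordinates are exchangeable, Proposition \ref{reduce} applies with $\gamma_1=p/\sigma_0^2+(1-p)/(\sigma_0^2+\lambda_0)$ and $\gamma_2=2pv^2/\sigma_0^2+w^2/\lambda_0$.

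(b) For unit jumps, $\Psi_{\kappa'}(s)$ is the smaller of $\log s+(\sigma_0^2+\lambda_0)/s$ and $\log s+\sigma_0^2/s+\kappa'\lambda_0$. For $\kappa'>\kappa_c$, its unique minimizer is $\sigma_0^2+\lambda_0$. Thus \eqref{gamma1} gives $\gamma_1$, and Lemma \ref{cover} applies with $\kappa'\in(\kappa_c,\kappa)$. Here $\beta_1=v$ and $\beta_2=-2\sigma_0v+w/\sqrt N$. By Lemma \ref{annealed}(ii), the terms of order $\sqrt\nu$ cancel, and
$$\widehat\omega=\E[\omega|Y]+o(1)=-\frac{\sigma_0v}{\lambda_0}(Z^2-1)+\frac w{\sqrt{\lambda_0}}Z+o(1).$$
Hence $\gamma_2=2\sigma_0^2v^2/\lambda_0^2+w^2/\lambda_0$, and Proposition \ref{reduce} finishes the proof.
\end{proof}

\section{Conclusion}\label{s:conc}

Rare jumps are not necessary for the likelihood to separate the jumps from the Brownian motion. What matters is a comparison between entropy and capacity, and \eqref{Psi} makes it precise for a general L\'evy measure.

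Several questions are not settled here. For jump sizes other than unit jumps, we have not treated the case of several minimizers, nor the joint LAN property when $\overline F\in\{0,1\}$. The joint results assume a subpolynomial dimension, and all the results assume Gaussian jump directions and a constant volatility. Finally, the statistics that recover the jumps in Lemmas \ref{penal} and \ref{sharp} require an exhaustive search. We do not know whether the information bounds can be attained in polynomial time when $s_*$ is not the largest solution of \eqref{fixed}.

\section{Appendix}\label{s:app}

This section concerns the one-step model with a finite measure $\mu$, under the growth conditions of (A1) and (A4). We write $\nu=N\mu(\R)$. The sources and sizes of the jumps form a Poisson process $\Pi$ on $\{1,\dots,m\}\times\R$. Its intensity $\pi$ is $N$ times the product of the uniform law and $\mu$. We use the Mecke formula and the Poincar\'e inequality \cite[Theorems 4.1 and 18.7]{LP17}:
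$$\E\sum_{y\in\Pi}g(y,\Pi-\delta_y)=\int\E g(y,\Pi)\pi(dy),\qquad \operatorname{Var}\Phi\le\int\E(D_y\Phi)^2\pi(dy),$$
where $D_y\Phi=\Phi(\Pi+\delta_y)-\Phi(\Pi)$.

\subsection{Transition density conditioned on the jump structure}

Consider a family $q_t$ of one-step models, obtained by moving $(\sigma,\lambda)$ along a line or by translating $Y$. The family may be conditioned on $K$ and $\mathcal E$. Let $\omega$ be its score at $t=0$ when the jumps are also observed, so that $\partial_tq_t|_{t=0}=\widehat\omega q$.

\begin{lemma}\label{useless}
Let $\eps\le1$. Assume that $\|\omega\|_4\le M$ and $\|\partial_t^2q_t\|_1\le M^2$. Assume that in each model with $0\le t\le\eps^{1/4}/M$,
\begin{equation}\label{soft}
\E[q(Y)|\cH]\le(1+\eps)\bar q(Y)\quad\text{with probability at least }1-\eps .
\end{equation}
Then $\|\widehat\omega-\E[\omega|Y]\|_2\le CM\eps^{1/48}$, and
\begin{equation}\label{tv}
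\E\|q-\bar q\|_1\le C\sqrt\eps .
\end{equation}
\end{lemma}

\begin{proof}
By Jensen's inequality given $\cH$,
$$\E\int\sqrt{q\bar q}=\E\sqrt{\bar q(Y)/q(Y)}\ge(1-\eps)(1+\eps)^{-1/2}.$$
This proves \eqref{tv} in each of the models. A finite difference with step $\eps^{1/4}/M$ then gives $\E\|\partial_tq-\partial_t\bar q\|_1\le CM\eps^{1/4}$ at $t=0$. Moreover $\partial_t\bar q=\bar\omega\bar q$, where $\bar\omega=\E[\omega|Y]$. Lemma \ref{compare} on the space of pairs $(\A,y)$ gives $\E\widehat\omega^2-\E\bar\omega^2\le CM^2\eps^{1/24}$. The left side equals $\E(\widehat\omega-\bar\omega)^2$.
\end{proof}

The next lemma says that the directions of the jumps below the cutoff are of no use.

\begin{lemma}\label{cover}
Assume that $s'=\sigma_0^2+\int x^2d\mu$ minimizes $\Psi_{\kappa'}$ for some $\kappa'<\kappa$. For $\omega$ as in \eqref{omega}, we have $\widehat\omega=\E[\omega|Y]+o(1)$.
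\end{lemma}

\begin{proof}
The first two assumptions of Lemma \ref{useless} hold with $M=C\sqrt d=\Delta^{-o(1)}$. It suffices to prove \eqref{soft} with an error $\Delta^c$, along any sequence $(\sigma,\lambda)\to(\sigma_0,\lambda_0)$. Lemma \ref{basic} and its proof remain valid along such a sequence.

By Lemma \ref{psi}, $\mu$ is carried by $\{x^2\le\kappa's'\}$, and $\min\Psi_{\kappa'}=1+\log s'$. Fix a small $\eps>0$ and let $V=\sigma^2+|\xi|^2$. Each event used below fails with probability at most $\Delta^c$, where $c$ depends on $\eps$. We may assume that no source jumps twice, that $|V-s'|\le\eps^2$, and that the conclusions of Lemma \ref{basic} hold with $\eps^2$. Then
\begin{equation}\label{light}
\log\frac V{V-|\xi_I|^2}\le(\kappa'+C\eps)\frac{|I|}N\quad\text{for all }I\subset S.
\end{equation}
For $|I|\ge\eps N$ this follows from \eqref{lln}. For $|I|<\eps N$ it follows from $|\xi_I|^2\le\kappa's'|I|/N$.

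Given the jumps, $Y-\A\xi_I$ is Gaussian and independent of $(\ba_j)_{j\in I}$. Its projection onto the span of these columns has norm at most $\eps\sqrt{L|I|}$, except with probability $\Delta^{c|I|}$. Also $|\A\xi_I|\le(1+\eps)\sqrt d\,|\xi_I|$, except with probability $e^{-cd}$. There are at most $(CN)^i=\Delta^{-o(1)i}$ subsets of $S$ of size $i$, and $e^{o(d)}$ subsets in all. So, simultaneously for all $I\subset S$,
$$|Y|^2-|P_IY|^2\le d|\xi_I|^2+C\eps L|I| .$$
With \eqref{proj} and \eqref{light}, this gives
$$\frac{\varrho(P_IY)}{\varrho(Y)}=\Big(\frac{|Y|^2}{|P_IY|^2}\Big)^{d/2}\le\Delta^{-(\kappa'/\kappa+C\eps)|I|}.$$

We may also assume that $s'/2\le|Y|^2/d\le2s'$. By Stirling's formula, the integral of $\varrho$ over this shell is $O(\sqrt d)$. Since $Y$ has density $\bar q$, we get $\varrho(Y)\le\Delta^{-\eps}\bar q(Y)$, except with probability $C\sqrt d\,\Delta^\eps$. For $\eps$ small enough, \eqref{first} now yields
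$$\frac{\E[q(Y)|\cH]}{\bar q(Y)}\le1+\Delta^{-\eps}\sum_{i\ge1}(CN)^i\Delta^{(1-\kappa'/\kappa-C\eps)i}\le1+\Delta^c. \qedhere$$
\end{proof}

\begin{lemma}\label{annealed}
Let $\mu$ have bounded support, and set $\Xi=\E[|G|^2-d\,|\,Y]/(2\sigma_0^2)$.

\textnormal{(i)} We have $\E[U(x^2)|Y]=U(x^2)+o(1)$. For bounded $f$,
$$\E[U(f)|Y]=N^{-1/2}\,\Xi\int x^2f\,d\mu+o(1).$$

\textnormal{(ii)} If $\mu=\lambda_0\delta_1$, then $\lambda_0\Xi=\E[K-\nu|Y]-\frac12(Z^2-1)+o(1)$.
\end{lemma}

\begin{proof}
We have $Y=\sqrt V\,G''$, where $V=\sigma_0^2+|\xi|^2$ and $G''$ is standard Gaussian and independent of $\Pi$. Also $\E[|G|^2-d\,|\,\Pi,Y]=\sigma_0^2(|G''|^2-d)/V$. Outside an event of probability $O(N\Delta)$, we have $V=\sigma_0^2+N^{-1}\sum_ix_i^2$. Hence
$$\sqrt N\Big(\frac{|Y|^2}d-\sigma_0^2-\int x^2d\mu\Big)=U(x^2)+o_\P(1).$$
This proves the first claim. In case (ii) it also gives $\E[Z^2|Y]=Z^2+o(1)$.

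Each remaining claim says that a conditional expectation given $Y$ tends to zero in $L^2$. The variable involved is a function of $(\Pi,G'')$ whose $L^4$ norm is polynomial in $d$. By Lemma \ref{compare}, we may thus take $V=\sigma_0^2+N^{-1}\sum_ix_i^2$ exactly. Then $\bar q=\E\phi_V$ and $\Xi=\E\phi'_V/\bar q$.

For $s\ge\sigma_0^2$, $0\le a\le C/N$ and $k\le3$, we have $\int(\partial_s^k\phi_{s+a})^2/\phi_s\le Cd^k$, because $a^2d\to0$. For a random function $r$, the Cauchy-Schwarz inequality gives $\int(\E r)^2/\bar q\le\E\int r^2/\phi_V$. These two facts bound the Taylor remainders below in $L^2(\bar q)$, after division by $\bar q$. By the Mecke formula,
$$\E[U(f)\phi_V]=\sqrt N\int\E[\phi_{V+x^2/N}-\phi_V]f(x)\mu(dx).$$
A first order expansion proves (i), with remainder $O(dN^{-3/2})=o(1)$.

For (ii), let $\nabla$ be the forward difference in $k$. Then $\phi'_{V_k}=N(\nabla-\frac12\nabla^2)\phi_{V_k}$, up to a remainder $O(d^{3/2}N^{-2})$. This is $o(1)$ because $d\ge L^5$. It remains to use the Poisson identities
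$$\E\nabla g(K)=\E\Big[g(K)\frac{K-\nu}\nu\Big],\qquad \E\nabla^2g(K)=\E\Big[g(K)\frac{(K-\nu)^2-K}{\nu^2}\Big]. \qedhere$$
\end{proof}

\subsection{Fluctuations of the large jumps}

The jumps near the cutoff cannot all be classified correctly. We avoid classifying them by studying the minimum value of a penalized criterion.

\begin{lemma}\label{penal}
Let $\kappa'>\kappa$, let $s'$ minimize $\Psi_{\kappa'}$, and set $r=\kappa's'$ and $f(x)=x^2\wedge r$. Then $U(f)$ is observable.
\end{lemma}

\begin{proof}
Let $|\zeta|_0$ be the number of nonzero coordinates of $\zeta$. Consider the statistic
$$\Phi=\min_{\zeta\in\R^m}\Big\{\frac Nd|Y-\A\zeta|^2+r|\zeta|_0\Big\}.$$
We show that $N^{-1/2}(\Phi-\E\Phi)=U(f)+o_\P(1)$. Let $\zeta$ be a minimizer and $R=Y-\A\zeta$. Comparison with $0$ gives $|R|\le|Y|$ and $r|\zeta|_0\le\Phi\le N|Y|^2/d$.

\emph{Step 1: the minimizer uses few sources outside $S$.} Fix a small $\eps>0$. With probability tending to one, $\Pi$ is typical in the following sense: no source jumps twice, $|S|\le CN$, $|\xi|\le C$, \eqref{lln} holds, and $|U(f)|\le\eps\sqrt N$. Fix such a $\Pi$. The statements in this step then hold with conditional probability at least $1-e^{-cd}$.

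We have $|Y|^2\le Cd$, so $|\zeta|_0\le CN$. For $I\subset S$ and $\emptyset\neq I'\subset S^c$ with $|I'|\le CN$, the ratio $|P_{I\cup I'}Y|^2/|P_IY|^2$ has the beta law with parameters $(d-|I|-|I'|)/2$ and $|I'|/2$. It is below $t\le e^{-\eps}$ with probability at most $e^{o(d)}t^{(d-|I|-|I'|)/2}$. The number of sets $I'$ of size $i'$ is at most $m^{i'}=\exp\{d\kappa i'/(2N)+o(d)\}$. A union bound and the proof of \eqref{proj} give, for all such $I,I'$ and for $I'=\emptyset$,
$$\log\frac{|P_{I\cup I'}Y|^2}d\ge\log(\sigma_0^2+|\xi_{S\setminus I}|^2)-\frac{\kappa|I'|}N-2\eps .$$
Let $I\cup I'$ be the support of $\zeta$. Using $y/s'\ge1+\log y-\log s'$ and \eqref{lln}, we get
$$\frac\Phi{Ns'}\ge\Psi_{\kappa'}(s')-\log s'+(\kappa'-\kappa)\frac{|I'|}N-3\eps .$$
The vector that keeps the coordinates of $\xi$ with $N\xi_j^2>r$ shows that $\Phi/(Ns')\le\Psi_{\kappa'}(s')-\log s'+C\eps$. Hence $|I'|\le C\eps N$.

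There are at most $e^{C\eps d}$ sets of this size. The singular values of a standard Gaussian $d\times k$ matrix, $k\le d$, lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \cite{DS01}. By a union bound, the Gram matrix of $d^{-1/2}G$ and $(d^{-1/2}\ba_j)_{j\in S\cup I'}$ is within $C\sqrt\eps$ of the identity. Set $y=\xi-\zeta$, so that $R=\sigma_0G+\A y$. We obtain
\begin{equation}\label{rip}
|y|\le C,\qquad \sum_{j\in S}\Big(\frac{\langle\ba_j,R\rangle}d-y_j\Big)^2\le C\eps,\qquad \max_{j\in S}\Big|\frac{|\ba_j|^2}d-1\Big|\le C\sqrt\eps .
\end{equation}

\emph{Step 2: the Gaussian fluctuations are negligible.} By Step 1, for typical $\Pi$ a constraint $|\zeta|\le C$ changes $\Phi$ only with conditional probability $e^{-cd}$. The constrained minimum also lies in $[0,N|Y|^2/d]$. It is locally Lipschitz in $(G,\A)$, with gradient at most $CN|Y|/d$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}(\Phi|\Pi)\le CN^2/d=o(N)$. Thus $\Phi=\E[\Phi|\Pi]+o_\P(\sqrt N)$.

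\emph{Step 3: a jump of size $x$ costs $f(x)$.} Adding or removing a jump can be offset by changing one coordinate of $\zeta$. Therefore $|D_{j,x}\Phi|\le r$. Keeping $\zeta$ unchanged gives
$$D_{j,x}\Phi\le x^2\frac{|\ba_j|^2}d+\frac{2|x|\sqrt N}d|\langle\ba_j,R\rangle| .$$
Since $m\ge d$, we have $m^{-1}\sum_j\langle\ba_j,R\rangle^2\le m^{-1}\|\A\|_{\rm op}^2|Y|^2=O_\P(d)$. It follows that $\int\E(D_{j,x}\Phi-f(x))^+d\pi=o(N)$.

For the opposite bound, work on the event of Step 1. Remove the jump $x$ of a source $j\in S$, and set $\zeta_j$ to zero. The residual becomes $R-y_j\ba_j$. So $\Phi$ decreases by at least
$$r\one_{\{\zeta_j\ne0\}}+\frac Nd\big(2y_j\langle\ba_j,R\rangle-y_j^2|\ba_j|^2\big)=r\one_{\{\zeta_j\ne0\}}+Ny_j^2-\eps_j\ge f(x)-\eps_j ,$$
where $\sum_{j\in S}|\eps_j|\le CN\sqrt\eps$ by \eqref{rip}. The changes of $\Phi$ are bounded, and $\eps$ is arbitrary. The Mecke formula thus gives $\int\E(D_{j,x}\Phi-f(x))^-d\pi=o(N)$.

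By boundedness, $\int\E(D_{j,x}\Phi-f(x))^2d\pi=o(N)$. Jensen's inequality and the Poincar\'e inequality for $\Pi$ show that $\E[\Phi|\Pi]-\sqrt N\,U(f)$ has variance $o(N)$. With Step 2, this proves the lemma.
\end{proof}

\subsection{Large deviation type estimates}

We use the notation of Subsection \ref{ss:poisson}.

\begin{lemma}\label{sharp}
Let $F=\delta_1$, and condition on $\mathcal E$ and $K=k$.

\textnormal{(i)} There is a function $\widetilde S$ of $(\A,Y)$, not depending on $k$, such that $\P(\widetilde S=S)\to1$ uniformly in $k\in\cR_+$.

\textnormal{(ii)} Condition \eqref{soft} holds with $\eps\to0$, uniformly in $k\in\cR_-$ and in the volatilities $\sigma$ with $|\sigma-\sigma_0|\le d^{-1/2}$.
\end{lemma}

\begin{proof}
Replacing $\sigma_0$ by such a $\sigma$ changes $h(k)$ by $O(\sqrt d)=o(\tau)$. We may thus use $\sigma$ in the definitions of $h$ and $V_i$, and assume $|h(k)|\ge\tau/2$. For $I\subset S$ of size $i$, set
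$$Y_I=\sigma G+\A\xi_I,\qquad t_I=\binom mi\phi_{V_i}(Y_I).$$
Then $\log t_I=-\frac d2\log(2\pi\sigma^2)-h(i)-|Y_I|^2/(2V_i)$.

On $[0,k]$, the first term of $h$ has second derivative at most $-cL/k$. The increments of $\log\binom mi$ are $L+o(L)$, uniformly in $i\le2k$. Hence
\begin{equation}\label{concave}
h(i)\ge\frac ikh(k)+cL\min(i,k-i),\qquad 0\le i\le k .
\end{equation}
Let $I\subset I'\subset S$ have sizes $i$ and $i+j$. The variable $|Y_I|^2/(2V_i)-|Y_{I'}|^2/(2V_{i+j})$ has the law of $(1-V_i/V_{i+j})^{1/2}$ times the scalar product of two independent standard Gaussian vectors in $\R^d$. The factor is at most $C\sqrt{j/N}$. By Bernstein's inequality, this variable exceeds $\eps Lj$ in absolute value with probability at most $2\Delta^{c(\eps)j}$. For $(I,I')=(\emptyset,S)$ it is $O_\P(\sqrt d)$. Take a union bound over the pairs with $I=\emptyset$ or $I'=S$, using $k=\Delta^{-o(1)}$. With \eqref{concave}, we find $c_0>0$ and an event of probability tending to one on which
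\begin{equation}\label{tI}
\begin{aligned}
&t_I\le t_\emptyset\,e^{-ih(k)/k}\Delta^{c_0i}&&\text{for }i\le k/2,\\
&t_I\le t_S\,e^{(k-i)h(k)/k}\Delta^{c_0(k-i)}&&\text{for }i>k/2,\\
&|\log(t_S/t_\emptyset)+h(k)|\le|h(k)|/4 .
\end{aligned}
\end{equation}

For a set $S'$ of sources, let $\ell(S')=\phi_{\sigma^2}(Y-N^{-1/2}\sum_{j\in S'}\ba_j)$. If $S\setminus S'=I$ and $|S'\setminus S|=i'$, then
\begin{equation}\label{ell}
\E[\ell(S')|\cH]=\phi_{V_{i'}}(Y_I).
\end{equation}

(ii) Here $q(Y)$ is the average of $\ell(S')$ over the sets of size $k$, and $\bar q=\phi_{V_k}$. By \eqref{ell}, $\E[q(Y)|\cH]/\bar q(Y)\le\sum_{I\subset S}t_I/t_S$. Since $h(k)<0$, \eqref{tI} bounds this sum by
$$\big(1+e^{-|h(k)|/4}\big)\sum_{j\ge0}(k\Delta^{c_0})^j=1+o(1).$$

(i) Let $l=\sqrt d\,L^{-7/8}$ and $\eta=c_0/4$. Let $\widetilde S$ maximize $\Delta^{(1+\eta)|S'|}\ell(S')$ over the sets whose size is within $l$ of $\widetilde K$. As in \eqref{Ktilde}, $|\widetilde K-k|\le l$ with probability tending to one. Then $S$ is admissible, and every competitor satisfies $|i'-i|\le2l$.

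Sum the criterion over the competitors with given $(I,i')$, and divide by its value at $S$. By \eqref{ell}, the conditional expectation of this ratio given $\cH$ is at most
$$\frac{t_I}{t_\emptyset}\cdot\Delta^{(1+\eta)(i'-i)}\frac{\binom m{i'}}{\binom mi}\cdot\frac{\phi_{V_{i'}}(Y_I)}{\phi_{V_i}(Y_I)} .$$
The last factor has mean one. The middle factor is at most $\Delta^{\eta(i'-i)/2}$ if $i'\ge i$, and at most $\Delta^{-2\eta(i-i')}$ if $i'<i$. Take expectations on the event \eqref{tI} and sum over $(I,i')\ne(\emptyset,0)$. Since $h(k)\ge\tau$, the terms with $i\le k/2$ contribute at most
$$2\Delta^{\eta/2}+\sum_{i\ge1}(i+2)k^i\Delta^{(c_0-2\eta)i}=o(1).$$
The terms with $i>k/2$ contribute at most $2(4l+1)e^{4\eta lL-\tau/4}$, which tends to zero because $lL=o(\tau)$. By Markov's inequality, $\widetilde S=S$ with probability tending to one.
\end{proof}

\end{document}
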